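\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bU}{\bm{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\efflr}{\gamma_{\mathrm{eff}}}
\newcommand{\Finf}{F_{\mathrm{inf}}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\alg}{Overlap-Local-SGD}

\title{Overlap Local-SGD Revisited:\\ A Short Proof of Convergence on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
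{\alg} hides the communication delay of distributed stochastic gradient descent (SGD) by pulling each worker towards a stale anchor model. Its convergence guarantee for non-convex objectives, due to Wang, Liang and Joshi, rests on estimates imported from Cooperative SGD, an eigenvalue theorem for PageRank, and an inequality in which the drift of the workers appears on both sides. In this paper, we give a short, self-contained proof that needs none of these. We write the descent inequality in terms of heterogeneity-corrected local gradients. This produces a negative term that cancels the only unknown quantity in the drift bound. The drift bound itself follows from the triangle inequality and the orthogonality of the noise. Under the original assumptions, we obtain a bound that is no larger in any term, and the required number of iterations is fifteen times smaller.
\end{abstract}

\section{Introduction}
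Local SGD saves communication by letting each of $m$ workers take $\tau$ gradient steps between model averages \cite{stich,coop}. The workers still stand idle while an average is being computed. Wang, Liang and Joshi \cite{overlap} removed this wait with \emph{\alg}, in which each worker moves a fraction $\alpha$ of the way towards the average from the previous round. Their main theorem states that, after $K\ge 60m\tau^2/\alpha^2$ iterations, the mean squared gradient norm is $\mathcal{O}(1/\sqrt{mK})+\mathcal{O}(1/K)$, with explicit constants and with non-IID data allowed.

The difficulty in proving such a result is a circular dependence. Progress on the objective depends on the drift of the workers from a common virtual model. The drift depends on the local gradients, and these are in turn bounded using the drift and the global gradient. The proof in \cite{overlap} takes the first two relations from \cite{coop}. It then solves one inequality for the drift and a second one for the global gradient.

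In this paper, we avoid the circle. The key idea is to subtract from each local gradient the heterogeneity of that worker at the virtual model. This leaves the average over workers unchanged, and it gives the descent inequality a negative multiple of the squared norm of \emph{every} corrected gradient. The same norms drive the drift, so they cancel and never have to be estimated. A second simplification is to index past gradients by their age. A gradient of age $\ell$ has been damped by at least $\lfloor \ell/\tau\rfloor$ pullbacks, so the dependence of the drift on $\tau$ and $\alpha$ reduces to two geometric series. The whole argument consists of the update rule in Section~\ref{sec:algo} and the three steps in Appendix~\ref{app:proof}.

\section{The Algorithm}\label{sec:algo}
\textbf{Preliminaries.} The objective is $F=\frac1m\sum_{i=1}^m F_i$, where $F_i:\mathbb{R}^d\to\mathbb{R}$ is the expected loss under the data distribution $\mathcal{D}_i$ of worker $i$, and $F\ge \Finf$. At iteration $k$, worker $i$ holds a model $\bx_k^{(i)}$, draws a fresh mini-batch $\xi_k^{(i)}\sim\mathcal{D}_i$ independently of all others, and computes $\bg_k^{(i)}=g_i(\bx_k^{(i)};\xi_k^{(i)})$. A bar denotes the average over workers, as in $\bar{\bg}_k$. A capital letter denotes the $d\times m$ matrix with one column per worker, as in $\bG_k=[\bg_k^{(1)},\dots,\bg_k^{(m)}]$. We write $\bJ=\bm{1}\bm{1}^\top/m$ for the $m\times m$ averaging projection.

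\medskip\noindent
\textbf{\alg.} Fix an integer $\tau\ge1$, a pullback parameter $0<\alpha<1$ and a learning rate $\gamma>0$. Put $\rho=1-\alpha$ and $\efflr=\rho\gamma$. Each iteration begins with the local step $\bx_{k+\half}^{(i)}=\bx_k^{(i)}-\gamma\bg_k^{(i)}$. If $\tau$ divides $k+1$, the workers are then pulled towards the anchor $\bz_k$, and the anchor is refreshed:
\begin{equation}\label{eq:pull}
\bx_{k+1}^{(i)}=\rho\,\bx_{k+\half}^{(i)}+\alpha\bz_k,\qquad \bz_{k+1}=\bar{\bx}_{k+1}.
\end{equation}
Otherwise $\bx_{k+1}^{(i)}=\bx_{k+\half}^{(i)}$ and $\bz_{k+1}=\bz_k$.

\medskip\noindent
\textbf{Matrix-Form Update Rule.} As in \cite{overlap}, convergence is measured at a virtual model $\by_k$.\footnote{The theorem in \cite{overlap} is printed without the factor $1/m$ in $\by_k$. We use the definition given in its proof.} We define it together with the drift matrix:
\[
\by_k=\rho\,\bar{\bx}_k+\alpha\bz_k,\qquad \bD_k=[\bx_k^{(1)}-\by_k,\dots,\bx_k^{(m)}-\by_k].
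\]
In these variables the anchor disappears:
\begin{align}
\by_{k+1}&=\by_k-\efflr\,\bar{\bg}_k,\label{eq:y}\\
\bD_{k+1}&=\big[\bD_k-\gamma\bG_k(\bI-\rho\bJ)\big]\bC_k,\qquad
\bC_k=\begin{cases}\rho(\bI-\bJ)&\text{if $\tau$ divides $k+1$,}\\ \bI&\text{otherwise.}\end{cases}\label{eq:D}
\end{align}
Indeed, the local step moves worker $i$ by $-\gamma\bg_k^{(i)}$ and the virtual model by $-\gamma\rho\bar{\bg}_k$. This accounts for \eqref{eq:y} and for the bracket in \eqref{eq:D}. A pullback \eqref{eq:pull} sets both $\bar{\bx}_{k+1}$ and $\bz_{k+1}$ equal to the current virtual model $\rho\bar{\bx}_{k+\half}+\alpha\bz_k$, which therefore does not move. It leaves $\bx_{k+1}^{(i)}-\by_{k+1}=\rho(\bx_{k+\half}^{(i)}-\bar{\bx}_{k+\half})$, so it multiplies the drift matrix by $\rho(\bI-\bJ)$.

\section{Related Works}\label{sec:related}
The only earlier proof of the theorem that we know is the original one \cite{overlap}, from which we keep the virtual sequence \eqref{eq:y}. That proof uses an $(m+1)\times(m+1)$ column-stochastic mixing matrix, obtains its contraction rate from a result on PageRank, and quotes the descent and drift estimates of Cooperative SGD \cite{coop}. It also drops a factor of $15$ from the heterogeneity term when solving for the drift. With that factor carried along, the argument gives the coefficient $30$ where the theorem states $2$. Our proof shows that the stated coefficient is nevertheless valid.

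The closest arguments are those of Wang and Joshi \cite{coop} and Li et al.\ \cite{li}. Both unroll the drift and separate the noise from the true gradients, as we do. For IID data, \cite{coop} also expands the descent inner product worker by worker and uses the resulting negative term against the drift. Our descent step carries that device over to non-IID data. The non-IID analysis in \cite{li} instead solves an inequality with the drift on both sides. The corrected gradient that lets us skip this has the form used in SVRG \cite{svrg} and SCAFFOLD \cite{scaffold}, although here it appears only in the analysis. Our estimate by age is the usual proof of Young's convolution inequality. Norms on whole sequences of iterates were used in distributed optimization by Nedi\'c, Olshevsky and Shi \cite{diging}.

Later analyses address different settings. The unified theory of Koloskova et al.\ \cite{koloskova} assumes symmetric doubly stochastic mixing. Zhou and Pu \cite{oldsgd} study another overlapping update, also with doubly stochastic mixing, and absorb the drift into the global gradient term. The overlapping methods LOSCAR-SGD \cite{loscar} and LACCO \cite{lacco} are analyzed for IID data, the former with a bounded second moment of the gradients.

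\section{Convergence Analysis}\label{sec:convergence}
We use the four assumptions of \cite{overlap}. For all $i$ and all $\bx,\by\in\mathbb{R}^d$:
\begin{enumerate}
\item Smoothness: $\|\nabla F_i(\bx)-\nabla F_i(\by)\|\le L\|\bx-\by\|$.
\item Unbiased gradients: $\E_{\xi\sim\mathcal{D}_i}[g_i(\bx;\xi)]=\nabla F_i(\bx)$.
\item Bounded variance: $\E_{\xi\sim\mathcal{D}_i}\|g_i(\bx;\xi)-\nabla F_i(\bx)\|^2\le\sigma^2$.
\item Bounded heterogeneity: $\frac1m\sum_{j=1}^m\|\nabla F_j(\bx)-\nabla F(\bx)\|^2\le\kappa^2$.
\end{enumerate}

\begin{thm}\label{thm:main}
Let Assumptions 1 to 4 hold, and let $\bx_0^{(i)}=\bz_0$ for every $i$. If $\gamma=\frac1L\sqrt{m/K}$ and $K\ge4m\tau^2/\alpha^2$, then
\begin{equation}\label{eq:main}
\begin{split}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\by_k)\|^2
\le{}&\frac{2L[F(\by_0)-\Finf]}{(1-\alpha)\sqrt{mK}}+\frac{(1-\alpha)\sigma^2}{\sqrt{mK}}\\
&+\frac{2m\sigma^2}{K}\left[\frac{2\tau}{(2-\alpha)\alpha}-2\right]+\frac{2m(\tau-\alpha)^2\kappa^2}{\alpha^2K}.
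\end{split}
\end{equation}
\end{thm}

Theorem 1 of \cite{overlap} assumes $K\ge60m\tau^2/\alpha^2$ and bounds the same quantity by
\[
\frac{4L[F(\by_0)-\Finf]}{(1-\alpha)\sqrt{mK}}+\frac{2(1-\alpha)\sigma^2}{\sqrt{mK}}
+\frac{2m\sigma^2}{K}\left[\frac{2\tau}{(2-\alpha)\alpha}-1\right]+\frac{2m\tau^2\kappa^2}{\alpha^2K}.
\]
It follows from \eqref{eq:main} term by term. We do not need $K$ to be a multiple of $\tau$.

The proof is in Appendix~\ref{app:proof}. It uses only two properties of the algorithm: the virtual model follows the averaged stochastic gradient, and a gradient of age $\ell$ enters the drift with weight at most $\rho^{\lfloor\ell/\tau\rfloor}$. This also explains the last two terms of \eqref{eq:main}. Noise from different iterations is orthogonal, so $\sigma^2$ is multiplied by the sum of the squared weights. Heterogeneity can push a worker in a fixed direction, so $\kappa^2$ is multiplied by the square of the sum of the weights.

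\section{Conclusions}
We have proved the convergence theorem for {\alg} from first principles and with smaller constants. Correcting the local gradients for heterogeneity makes the non-IID proof a matter of substituting one drift bound into one descent inequality. Like the original theorem, the result concerns the algorithm without momentum.

\begin{thebibliography}{11}
\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' arXiv:1805.09767, 2018.
\bibitem{coop} J.~Wang and G.~Joshi, ``Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms,'' arXiv:1808.07576, 2018.
\bibitem{overlap} J.~Wang, H.~Liang, and G.~Joshi, ``Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD,'' arXiv:2002.09539, 2020.
\bibitem{li} X.~Li, W.~Yang, S.~Wang, and Z.~Zhang, ``Communication-efficient local decentralized SGD methods,'' arXiv:1910.09126, 2019.
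\bibitem{svrg} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{International Conference on Machine Learning}, 2020.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~4, 2017.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' arXiv:2003.10422, 2020.
\bibitem{oldsgd} Y.~Zhou and S.~Pu, ``Accelerating decentralized optimization via overlapping local steps,'' arXiv:2601.01493, 2026.
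\bibitem{loscar} Y.~Maziane, A.~Mahran, A.~Maranjyan, and P.~Richt\'arik, ``LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging,'' arXiv:2605.20866, 2026.
\bibitem{lacco} D.~Kopyshevskiy, B.~Th\'erien, N.~Pinto, and E.~Oyallon, ``LACCO: Local accumulation with computation--communication overlap,'' arXiv:2611.17991, 2026.
\end{thebibliography}

\appendix
\section{Proof of Theorem 1}\label{app:proof}
Split each stochastic gradient into noise, heterogeneity and a corrected gradient:
\[
\bg_k^{(i)}=
\underbrace{\bg_k^{(i)}-\nabla F_i(\bx_k^{(i)})}_{\bn_k^{(i)}}
+\underbrace{\nabla F_i(\by_k)-\nabla F(\by_k)}_{\bh_k^{(i)}}
+\underbrace{\nabla F_i(\bx_k^{(i)})-\nabla F_i(\by_k)+\nabla F(\by_k)}_{\bu_k^{(i)}}.
\]
On sequences $\bA=(\bA_0,\dots,\bA_{K-1})$ of random $d\times m$ matrices, use the root-mean-square norm
\[
\|\bA\|_K=\Big(\frac1{mK}\sum_{k=0}^{K-1}\E\|\bA_k\|_{\mathrm F}^2\Big)^{1/2}.
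\]
Assumption 4 gives $\|\bH\|_K\le\kappa$. By Assumptions 1 and 3 and induction on $k$, all iterates and gradients are square integrable, so every expectation below is finite.

\medskip\noindent
\textbf{Descent.} Let $\E_k$ denote expectation given the mini-batches drawn before iteration $k$. Since $\bar{\bh}_k=\bm0$, we have $\bar{\bg}_k=\bar{\bu}_k+\bar{\bn}_k$. Assumptions 2 and 3 and the independence of the mini-batches give $\E_k\bar{\bn}_k=\bm0$ and $\E_k\|\bar{\bn}_k\|^2\le\sigma^2/m$. Hence \eqref{eq:y} and the $L$-smoothness of $F$ yield
\begin{equation}\label{eq:smooth}
\E_kF(\by_{k+1})\le F(\by_k)-\efflr\langle\nabla F(\by_k),\bar{\bu}_k\rangle+\frac{\efflr^2L}{2}\Big(\|\bar{\bu}_k\|^2+\frac{\sigma^2}{m}\Big).
\end{equation}
For each worker, Assumption 1 gives $\|\bu_k^{(i)}-\nabla F(\by_k)\|^2\le L^2\|\bx_k^{(i)}-\by_k\|^2$. Expanding the square on the left,
\begin{equation}\label{eq:polar}
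2\langle\nabla F(\by_k),\bu_k^{(i)}\rangle\ge\|\nabla F(\by_k)\|^2+\|\bu_k^{(i)}\|^2-L^2\|\bx_k^{(i)}-\by_k\|^2.
\end{equation}
Average \eqref{eq:polar} over $i$ and insert it into \eqref{eq:smooth}, together with $\|\bar{\bu}_k\|^2\le\frac1m\sum_i\|\bu_k^{(i)}\|^2$. Taking expectations, summing over $k$ and dividing by $\efflr K/2$, we get
\begin{equation}\label{eq:descent}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\by_k)\|^2\le\frac{2[F(\by_0)-\Finf]}{\efflr K}+\frac{\efflr L\sigma^2}{m}+L^2\|\bD\|_K^2-(1-\efflr L)\|\bU\|_K^2.
\end{equation}

\medskip\noindent
\textbf{Drift.} Unrolling \eqref{eq:D} from $\bD_0=\bm0$ gives
\begin{equation}\label{eq:unroll}
\bD_k=-\gamma\sum_{\ell=1}^k(\bN_{k-\ell}+\bH_{k-\ell}+\bU_{k-\ell})\bM_{k,\ell},\qquad
\bM_{k,\ell}=(\bI-\rho\bJ)\bC_{k-\ell}\cdots\bC_{k-1}.
\end{equation}
Both $\bI-\rho\bJ$ and $\bI-\bJ$ have operator norm at most $1$, and any $\ell$ consecutive iterations contain at least $\lfloor\ell/\tau\rfloor$ pullbacks. Thus $\|\bM_{k,\ell}\|_{\mathrm{op}}\le w_\ell:=\rho^{\lfloor\ell/\tau\rfloor}$. Each power of $\rho$ occurs $\tau$ times among $w_0,w_1,\dots$, and $w_0=1$, so
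\[
S_1:=\sum_{\ell\ge1}w_\ell=\frac\tau\alpha-1,\qquad S_2:=\sum_{\ell\ge1}w_\ell^2=\frac{\tau}{(2-\alpha)\alpha}-1.
\]
The $\bN_k$ are martingale differences and the $\bM_{k,\ell}$ are deterministic. The noise terms in \eqref{eq:unroll} are therefore orthogonal to one another, and
\[
\E\Big\|\sum_{\ell=1}^k\bN_{k-\ell}\bM_{k,\ell}\Big\|_{\mathrm F}^2=\sum_{\ell=1}^k\E\|\bN_{k-\ell}\bM_{k,\ell}\|_{\mathrm F}^2\le m\sigma^2S_2.
\]
For $\bA\in\{\bH,\bU\}$ and a fixed age $\ell$, the sequence $k\mapsto\bA_{k-\ell}\bM_{k,\ell}$, taken to be zero for $k<\ell$, has norm at most $w_\ell\|\bA\|_K$, because a delay only drops terms from the sum defining the norm. The triangle inequality for $\|\cdot\|_K$, applied to \eqref{eq:unroll}, now gives
\begin{equation}\label{eq:drift}
\|\bD\|_K\le\gamma\big(\sigma\sqrt{S_2}+\kappa S_1+S_1\|\bU\|_K\big).
\end{equation}

\medskip\noindent
\textbf{Cancellation.} Square \eqref{eq:drift}, using $(a+b+c)^2\le2b^2+2(a+c)^2\le4a^2+2b^2+4c^2$:
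\begin{equation}\label{eq:square}
L^2\|\bD\|_K^2\le4\gamma^2L^2\sigma^2S_2+2\gamma^2L^2\kappa^2S_1^2+(2\gamma LS_1)^2\|\bU\|_K^2.
\end{equation}
Since $\gamma L=\sqrt{m/K}$, the hypothesis $K\ge4m\tau^2/\alpha^2$ says that $2\gamma L(S_1+1)\le1$. Consequently
\[
(2\gamma LS_1)^2\le2\gamma LS_1\le1-2\gamma L\le1-\efflr L,
\]
and the negative term in \eqref{eq:descent} cancels the last term of \eqref{eq:square}. What remains is
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\by_k)\|^2\le\frac{2[F(\by_0)-\Finf]}{\efflr K}+\frac{\efflr L\sigma^2}{m}+4\gamma^2L^2\sigma^2S_2+2\gamma^2L^2\kappa^2S_1^2.
\]
Substituting $\gamma L=\sqrt{m/K}$, $\efflr=(1-\alpha)\gamma$ and the values of $S_1$ and $S_2$ gives \eqref{eq:main}. \qed

\end{document}
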